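\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Conj}{\textnormal{Conj}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\lin}{\textnormal{lin}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\title{Realization of Pairs of Semi-Caustics\\ in 3D-Contact Sub-Riemannian Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near its base point, the conjugate locus of a 3D-contact sub-Riemannian structure consists of two semi-caustics. We encode the geodesics forming each of them by a function on the plane, and we characterize the pairs of functions produced by $C^\infty$ structures. In particular, one semi-caustic can be a segment while the rescaled sections of the other converge to the evolute of any given oval. We also determine, for every pair of cusp numbers, how many parameters are needed for it to occur persistently. In a generic $d$-parameter family the small sections have at most $2+2\lfloor\sqrt{2d+7}\rfloor$ cusps, and this bound is sharp.
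\end{abstract}

\section{Introduction}

Short Riemannian geodesics have no conjugate points. On a 3D-contact sub-Riemannian manifold, on the contrary, the conjugate locus reaches its base point, along two \textit{semi-caustics} $\Conj_+$ and $\Conj_-$ lying on either side of the contact plane. For a generic structure, their small horizontal sections have four cusps, except when the base point lies on a certain curve, where they have six \cite{A,CGK}. The generic semi-caustics were classified in \cite{ACG}, and moduli of the caustic at the base point were found in \cite{ACGZ}. The special structures arising from Dido problems were studied in \cite{AG}, one-parameter families of these in \cite{Ba}, and higher dimensions in \cite{S}.

Bonnet, Gauthier and Rossi \cite{BGR} considered the two semi-caustics together. Using a finite Taylor expansion, they found that the self-intersection patterns of the two halves of a generic caustic are independent, up to a count of codimensions. The leading terms of the two halves nevertheless coincide, so that they generically have the same number of cusps. In this note, we determine how far the independence extends, to all orders and without any genericity assumption.

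Let $(z,w)\in\C\times\R$ be normal coordinates at the base point (see Section \ref{sec:2}). A geodesic issued from the origin with a large vertical momentum of sign $\sigma=\pm$ projects onto an almost closed loop. We call \textit{first return} the first local minimum of $|z|$ at a positive time. At this point, write the height as $w=\sigma\pi h^2$ with $h>0$, and the horizontal momentum as $p=i\sigma|p|e^{i\varphi}$. The number $\zeta=he^{i\varphi}$, which is approximately the centre of the loop, determines the geodesic. The length travelled until the first return can therefore be written as
\begin{equation}
\label{eq:W}
W_\sigma=2\pi|\zeta|\,\big(1+G_\sigma(\zeta)\big).
\end{equation}
We call $G_+$ and $G_-$ the \textit{return functions}. They are versions of Hamilton's characteristic function in optics. The function $W_\sigma$ generates the family of rays whose envelope is $\Conj_\sigma$, and to first order the sections of $\Conj_\sigma$ are, up to a quarter turn, the evolutes of the curves with support functions $W_\sigma(\cdot,h)$. We denote by $a_k^\sigma$ the coefficient of $\zeta^k$ in the Taylor series of $G_\sigma$ in $(\zeta,\bar\zeta)$.

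\begin{thm}[Main result]
\label{thm:main}
There exist universal polynomials $Q_k(a_2,\dots,a_{k-2})$, $k\geq4$, homogeneous of weight $k$ when $a_j$ has weight $j$, with the following property. Two germs $G_\pm:(\C,0)\to\R$ are the return functions of a $C^\infty$ 3D-contact sub-Riemannian structure if and only if they are $C^\infty$ and
\begin{enumerate}
\item[(i)] $G_\pm=O(|\zeta|^2)$ and $G_+-G_-=O(|\zeta|^4)$,
\item[(ii)] $a_k^-=a_k^++Q_k(a_2^+,\dots,a_{k-2}^+)$ for every $k\geq4$.
\end{enumerate}
\end{thm}

Independence thus fails at every order, but from order four on it fails by exactly one complex relation. The theorem prescribes the germs themselves, and not only their Taylor series. We deduce in Corollary \ref{cor:shapes} that any two evolutes of ovals occur together as the limit shapes of the two semi-caustics. Moreover, one half can focus perfectly, as in the Heisenberg group, while the other has any even number $2n\geq4$ of cusps.

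Our second result gives the exact cost of each pair of cusp numbers. We say that a point has \textit{type} $(2m,2n)$, with $m\geq n$, if all the sufficiently small sections of one semi-caustic have $2m$ singular points, those of the other have $2n$, and all these points are ordinary cusps. Here sections are regarded as parametrized curves, and necessarily $n\geq2$ (Lemma \ref{lem:section}). Put $D(k)=2\lfloor(k-1)^2/4\rfloor$ and
\begin{equation*}
\kappa(m,n)=D(m)+D\big(\min\{n,m-2\}\big)+
\begin{cases}
0&\text{if }n\neq m-1,\\
1&\text{if }n=m-1\geq3,\\
3&\text{if }(m,n)=(3,2).
\end{cases}
\end{equation*}

\begin{thm}[Cusps in generic families]
\label{thm:cusps}
Let $M$ be a 3-manifold admitting a contact distribution, and let $m\geq n\geq2$. Consider the smooth families of contact sub-Riemannian structures on $M$ with parameter in $\R^d$, $d\geq0$, endowed with the Whitney topology.
\begin{enumerate}
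\item[(i)] If $d+3<\kappa(m,n)$, the families in an open and dense set have no point of type $(2m,2n)$.
\item[(ii)] If $d+3\geq\kappa(m,n)$, the families in a nonempty open set all have a point of type $(2m,2n)$.
\item[(iii)] For an open and dense set of families, the sufficiently small sections of every semi-caustic have at most $2+2\lfloor\sqrt{2d+7}\rfloor$ singular points. This number of cusps is attained on a nonempty open set of families.
\end{enumerate}
\end{thm}

The first values of $\kappa$ are the following.
\begin{center}
\begin{tabular}{c|cccccccccc}
type&$(4,4)$&$(6,6)$&$(8,4)$&$(8,8)$&$(6,4)$&$(8,6)$&$(10,4)$&$(10,6)$&$(10,10)$&$(10,8)$\\
\hline
$\kappa$&0&2&4&4&5&5&8&10&10&11
\end{tabular}
\end{center}
For $d=0$, only the two known types remain. The equality of the two cusp numbers is already lost with one parameter, and ten cusps first appear together with four, in five-parameter families.

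The proofs combine a count of weights with an explicit first variation, which is a weighted form of the transform over circles through the origin studied by Cormack and Quinto \cite{CQ}. To pass from Taylor series to germs, we deflect one field of geodesics into another by modifying the structure in a layer. This idea is due to Gluck and Singer \cite{GS} in the Riemannian case. In the same spirit, Neel and Sacchelli \cite{NS} prescribe on contact manifolds the singularity of the hinged energy between two given points. Here the layer has to shrink to the base point, so as to act on all scales at once. We do not treat the real-analytic version of Theorem \ref{thm:main}, and the polynomials $Q_k$ are obtained by a finite computation at each order rather than in closed form.

\section{3D-contact sub-Riemannian structures and their return functions}
\label{sec:2}

In this section, we relate the return functions to the conjugate locus and describe their Taylor series. A \textit{structure} is a smooth contact distribution on a 3-manifold together with a smooth metric on it. In coordinates $z=x+iy$ and $w$, we write covectors as $\Re(\bar p\,dz)+r\,dw$ and we put $\ell=\Im(\bar zp)$. We use the normal form of \cite{CGK,ACG}, also recalled in \cite[Theorem 2]{BGR}, which we state for the Hamiltonian.

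\begin{thm}[Normal form \cite{CGK,ACG}]
\label{thm:nf}
Let $(X_1,X_2)$ be an orthonormal frame near a point $q$. There is a unique germ of coordinates $(z,w)$ centred at $q$, with $(\partial_x,\partial_y)=(X_1,X_2)$ at $q$, in which the sub-Riemannian Hamiltonian reads
\begin{equation}
\label{eq:H}
H=\tfrac12\Big|\,p+i\big(\beta\ell-\tfrac12(1+\gamma)r\big)z\,\Big|^2,
\end{equation}
where $\beta,\gamma$ are smooth real functions and $\beta,\gamma,\partial_x\gamma,\partial_y\gamma$ vanish on the axis $\{z=0\}$. Each Taylor coefficient of $\beta$ and $\gamma$ is a smooth function of a finite jet of the frame at $q$.
\end{thm}

Changes of frame act through the rotations $z\mapsto e^{i\alpha}z$ and the reflection $(z,w)\mapsto(\bar z,-w)$. We also use the following standard facts \cite{ABB}. Minimizers parametrized by arclength are projections of trajectories of the Hamiltonian vector field $\vec H$ on $\{H=\frac12\}$, and they do not extend beyond their first conjugate time. For geodesics issued from the origin, this time is $2\pi/|r|+O(|r|^{-3})$ as the initial momentum $r$ tends to infinity. The semi-caustic $\Conj_\sigma$ consists of the first conjugate points with $\sigma r$ large. Finally, the restriction of the Liouville form to $\{H=\frac12\}$ is invariant under $\vec H$ and takes the value $1$ on it. On the family of geodesics issued from the origin, this gives
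\begin{equation}
\label{eq:Gauss}
\Re(\bar p\,dz)+r\,dw=dt.
\end{equation}

The dilation $\delta_\varepsilon(z,w)=(\varepsilon z,\varepsilon^2w)$, together with the division of lengths by $\varepsilon$, replaces $(\beta,\gamma)$ by $(\varepsilon^2\beta\circ\delta_\varepsilon,\gamma\circ\delta_\varepsilon)$. Consider the geodesic with initial covector $(p,r)=(i\sigma e^{i\theta},\sigma/\varepsilon)$ at time $t=\varepsilon\tau$. Its rescaled coordinates are smooth in $(\tau,\theta,\varepsilon)$ up to $\varepsilon=0$, where they take the Heisenberg values
\begin{equation}
\label{eq:Heis}
\frac z\varepsilon=e^{i\theta}(1-e^{-i\sigma\tau}),\qquad
\frac w{\varepsilon^2}=\sigma\,\frac{\tau-\sin\tau}2,\qquad
p=i\sigma e^{i\theta}\,\frac{1+e^{-i\sigma\tau}}2,\qquad
\varepsilon r=\sigma.
\end{equation}
Regarding $\beta$ and $\gamma$ as variables in \eqref{eq:H}, one computes along the Heisenberg geodesics
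\begin{equation}
\label{eq:dH}
\ell=0,\qquad\partial H/\partial\beta=0,\qquad\partial H/\partial\gamma=\sin^2(\tau/2).
\end{equation}

For $\tau$ near $2\pi$, define real quantities $h,\varphi,u,N,L$ by
\begin{equation*}
w=\sigma\pi h^2,\qquad p=|p|\,\e,\qquad\e=i\sigma e^{i\varphi},\qquad z=h\,\e\,(u+iN),\qquad t=hL.
\end{equation*}
At $\varepsilon=0$ and $\tau=2\pi+s$, we get $\varphi=\theta-\sigma s/2$, $u=s+O(s^3)$, $h/\varepsilon=1+O(s^3)$ and $N=0$. Hence $(u,\varphi,h)$ are smooth coordinates near the circle $\{\tau=2\pi,\ \varepsilon=0\}$, and we regard $N$ and $L$ as functions of them. Subscripts $u,\varphi,h,w$ will denote partial derivatives. At fixed $h$, identity \eqref{eq:Gauss} reads $dL=|p|(du-N\,d\varphi)$, that is,
\begin{equation}
\label{eq:N}
L_u=|p|,\qquad N=-L_\varphi/L_u.
\end{equation}

Since $\frac d{dt}|z|^2=2\Re(\bar zp)$, and $\Re(\bar zp)/\varepsilon=\sin\tau$ at $\varepsilon=0$, the first return is given by $u=0$. Thus $W_\sigma=hL(0,\varphi,h)$. On $\{u=0\}$ we have $z=-i\e\,\ell/|p|$, and the Liouville form equals $\ell\,d\varphi+r\,dw$. The covector at the first return therefore satisfies
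\begin{equation}
\label{eq:gen}
\ell=\partial_\varphi W_\sigma,\qquad r=\partial_wW_\sigma.
\end{equation}

At fixed $h$, the Jacobian of $(u,\varphi)\mapsto z/h$ is $u+N_\varphi+NN_u$. It equals $u$ when $h=0$. The first conjugate points are thus given by the smooth solution $u=u_c(\varphi,h)$ of
\begin{equation}
\label{eq:uc}
u+N_\varphi+NN_u=0,\qquad u_c(\varphi,0)=0.
\end{equation}

\begin{Def}[Sections and cusp functions]
The \textnormal{section} of $\Conj_\sigma$ by the plane $\{w=\sigma\pi h^2\}$ is the closed curve $\varphi\mapsto\Gamma_\sigma(\varphi,h)=h\,\e\,(u_c+iN)$. The \textnormal{cusp function} is $C_\sigma(\varphi,h)=\partial_\varphi u_c-N$. In both formulas $N$ is evaluated at $u=u_c$.
\end{Def}

\begin{lem}[Singular points of the sections]
\label{lem:section}
For small $h>0$, the singular points of $\Gamma_\sigma(\cdot,h)$ are the zeros of $C_\sigma(\cdot,h)$, and the ordinary cusps are the simple zeros. Unless the section is a point, $C_\sigma(\cdot,h)$ changes sign at least four times. The first nonzero Taylor coefficient of $C_\sigma$ in $h$, if there is one, has no Fourier modes of frequency $0$ or $\pm1$.
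\end{lem}

\begin{proof}
Where \eqref{eq:uc} holds, we have $\partial_\varphi z=-N\partial_uz$. Together with \eqref{eq:N}, this gives
\begin{equation*}
\partial_\varphi\Gamma_\sigma=h\,C_\sigma\,\e\,(1+iN_u),\qquad\partial_\varphi\big(L(u_c,\varphi,h)\big)=|p|\,C_\sigma.
\end{equation*}
The vector $\e(1+iN_u)$ turns with nonzero speed for small $h$, which proves the first assertion. By integration,
\begin{equation}
\label{eq:closure}
\int_{\Sbb^1}C_\sigma\,\e\,(1+iN_u)\,d\varphi=0,\qquad\int_{\Sbb^1}C_\sigma\,|p|\,d\varphi=0.
\end{equation}
As $N_u=0$ and $|p|=1$ at $u=h=0$, the last assertion follows.

The second one follows from the classical Sturm--Hurwitz argument. The curve $\varphi\mapsto\e(1+iN_u)/|p|$ is strictly convex, and by \eqref{eq:closure} the measure $C_\sigma|p|\,d\varphi$ annihilates the affine functions on it. If $C_\sigma\not\equiv0$ had at most two sign changes, some affine function would have the sign of $C_\sigma$ and at most two zeros on the curve, a contradiction.
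\end{proof}

Let $\gamma_{abj}$ and $\beta_{abj}$ be the coefficients of $z^a\bar z^bw^j$ in the Taylor series of $\gamma$ and $\beta$, where $a+b\geq2$ and $a+b\geq1$ respectively. We give them the \textit{weights} $a+b+2j$ and $a+b+2j+2$, and the \textit{spin} $a-b$. Weights and spins add under products.

Let $T_k$ be the space of real trigonometric polynomials whose frequencies $\nu$ satisfy $|\nu|\leq k$ and $\nu\equiv k$ mod $2$. Then $h^kT_k$ is the space of real homogeneous polynomials of degree $k$ in $(\zeta,\bar\zeta)$. We denote by $G_{\sigma,k}(\varphi)$ and $C_{\sigma,k}(\varphi)$ the coefficients of $h^k$ in the Taylor series of $G_\sigma$ and $C_\sigma$.

\begin{lem}[Structure of the Taylor coefficients]
\label{lem:weights}
Both $G_{\sigma,k}$ and $C_{\sigma,k}$ are universal linear combinations of terms $\mathfrak m\,e^{i\nu\varphi}$, where $\mathfrak m$ is a monomial of weight $k$ and spin $\nu$ in the $\gamma_{abj},\beta_{abj}$. In particular, they belong to $T_k$ and vanish for $k<2$. Their coefficients of $e^{ik\varphi}$ involve only the $\gamma_{a00}$, and $G_\sigma$ is a smooth function of $\zeta$.
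\end{lem}

\begin{proof}
The $\varepsilon$-derivatives of the rescaled flow at $\varepsilon=0$ solve successive linear inhomogeneous equations along \eqref{eq:Heis}, so they are polynomials in the Taylor coefficients. Passing to the coordinates $(u,\varphi,h)$ and solving \eqref{eq:uc} preserves this property, because only Heisenberg quantities are inverted. A dilation replaces $h$ by $\varepsilon h$ in $G_\sigma$ and $C_\sigma$, and multiplies a monomial of weight $k$ by $\varepsilon^k$. A rotation replaces $\varphi$ by $\varphi+\alpha$, and multiplies a monomial of spin $\nu$ by $e^{i\nu\alpha}$. This proves the first assertion.

Every Taylor coefficient has weight at least $2$. Its spin has the parity of its weight and does not exceed it in absolute value, and the two are equal only for the $\gamma_{a00}$. Finally, Borel's lemma provides a smooth function of $\zeta$ with Taylor series $\sum h^kG_{\sigma,k}$. Its difference with $G_\sigma$ is smooth in $(\varphi,h)$ and flat along $\{h=0\}$, hence smooth in $\zeta$.
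\end{proof}

Thus $G_{\sigma,k}$ is the sum of a linear function $G^\lin_{\sigma,k}$ of the coefficients of weight $k$ and of a polynomial in those of weight at most $k-2$. The same holds for $C_{\sigma,k}$. For $k\geq4$, let $E_k\subset T_k\times T_k$ be the space of pairs with equal coefficients of $e^{ik\varphi}$. For $k=2,3$, let $E_k$ be the diagonal.

\begin{lem}[Linear parts]
\label{lem:linear}
For every $k\geq2$, the image of $(G^\lin_{+,k},G^\lin_{-,k})$ is $E_k$, and it is attained with $\beta=0$. Moreover,
\begin{equation}
\label{eq:Clin}
C^\lin_{\sigma,k}=2\pi(\partial_\varphi+\partial_\varphi^3)\,G^\lin_{\sigma,k}.
\end{equation}
\end{lem}

\begin{proof}
Replace $(\beta,\gamma)$ by $(s\beta,s\gamma)$, and denote by a dot the derivative at $s=0$ for fixed $(\varphi,h)$. The length $W_\sigma$ is the integral of $\Re(\bar p\,dz)+r\,dw-(H-\frac12)dt$ along the trajectory. The initial point is fixed, and the final point moves at constant height and orthogonally to $p$. The first variation formula therefore has no boundary term, and $\dot W_\sigma=-\int\dot H\,dt$. By \eqref{eq:Heis} and \eqref{eq:dH},
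\begin{equation}
\label{eq:Radon}
\dot G_\sigma(\zeta)=-\frac1{2\pi}\int_0^{2\pi}\gamma\Big(\zeta(1-e^{-i\sigma\tau}),\ \sigma|\zeta|^2\,\frac{\tau-\sin\tau}2\Big)\sin^2\frac\tau2\,d\tau.
\end{equation}
The substitution $\tau\mapsto2\pi-\tau$ shows that the path for $\sigma=-$ is the path for $\sigma=+$ lowered by $\pi|\zeta|^2$. Using $4\sin^2(\tau/2)=|1-e^{i\tau}|^2$ and Vandermonde's identity, we find the contributions of the following monomials of $\gamma$:
\begin{equation}
\label{eq:monomials}
\begin{aligned}
z^a\bar z^b&:\qquad\dot G_+=\dot G_-=-\frac14\binom{a+b+2}{a+1}\zeta^a\bar\zeta^b,\\
z^a\bar z^bw&:\qquad\dot G_+-\dot G_-=-\frac\pi4\binom{a+b+2}{a+1}\zeta^{a+1}\bar\zeta^{b+1}.
\end{aligned}
\end{equation}
The first line yields the whole diagonal of $T_k\times T_k$. For $k\geq4$, the second line with $a+b=k-2$ yields every difference in $T_{k-2}$. Conversely, only $z^k$ contributes to $e^{ik\varphi}$, and no monomial of $\gamma$ of weight at most $3$ contains $w$. Hence the image is $E_k$.

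In the Heisenberg group, $N$, $L_\varphi$ and $u_c$ vanish, and $L_u=1$ at $u=0$. So \eqref{eq:N} and \eqref{eq:uc} give $\dot N=-2\pi\partial_\varphi\dot G_\sigma$ at $u=0$, and $\dot u_c=2\pi\partial^2_\varphi\dot G_\sigma$. This proves \eqref{eq:Clin}.
\end{proof}

As a check, \eqref{eq:Radon} sends $z^2w$ to $-\frac16(3\pi\sigma-\frac{35}8i)\zeta^3\bar\zeta$. One recognizes the constants $\pm3\pi$ and $\frac{35}8$ obtained by computer algebra in \cite{BGR}.

\section{Realization of the pairs of return functions}

In this section, we prove Theorem \ref{thm:main} and apply it to the conjugate locus. We start with flat perturbations. For the application, we also need to keep track of a rate. Put $\omega(h)=\exp(-\log^2h)$. A function of a scale variable $h$ and of other bounded variables is called \textit{$\omega$-small} if it is $O(\omega(h)^a)$ for every $a<1$, together with each of its derivatives. Like flatness, this property is preserved when the function is divided by a power of $h$, or when $h$ is multiplied by a smooth positive factor.

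\begin{prop}[Flat perturbations are unconstrained]
\label{prop:flat}
Let $(\beta,\gamma)$ be a normal form with return functions $G_\pm$, and let $\tilde G_\pm$ be smooth germs such that $\tilde G_\pm-G_\pm$ are flat at $0$. Then there is a normal form $(\beta,\tilde\gamma)$ with return functions $\tilde G_\pm$, where $\tilde\gamma-\gamma$ is flat at $0$ and supported in $\{|z|^2\leq|w|\leq2|z|^2\}$. If $\tilde G_\pm-G_\pm$ are $\omega$-small, then so is $\tilde\gamma-\gamma$, with $|z|$ as scale variable. If $\tilde G_\sigma=G_\sigma$, then $\tilde\gamma=\gamma$ on $\{\sigma w\geq0\}$.
\end{prop}

\begin{proof}
We perform the construction for each sign $\sigma$ in the half-space $\{\sigma w>0\}$, and drop the index. Let $\tilde W=2\pi h(1+\tilde G)$.

\smallskip
\textit{Step 1: the prescribed rays.} Following \eqref{eq:gen}, define a point $\tilde\lambda(\varphi,h)$ of $\{H=\frac12\}$ by
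\begin{equation*}
w=\sigma\pi h^2,\qquad r=\tilde W_w,\qquad p=b\,\e,\qquad z=-i\e\,\tilde W_\varphi/b,
\end{equation*}
where $b$ is the solution near $1$ of $H=\frac12$. The rescaled quantities $z/h=-2\pi i\e\tilde G_\varphi/b$ and $hr=\sigma(1+\tilde G+h\tilde G_h)$ are smooth up to $h=0$, where the equation for $b$ is $b^2=1$. So $b$ is well defined and smooth. The Liouville form pulls back to $d\tilde W$ under $\tilde\lambda$. It therefore pulls back to $d(h\tau)$ under
\begin{equation*}
\tilde\Lambda(\tau,\varphi,h)=e^{(h\tau-\tilde W)\vec H}\big(\tilde\lambda(\varphi,h)\big).
\end{equation*}
Let $\Lambda$ be the map built in the same way from $W$. By \eqref{eq:gen}, $\Lambda(\tau,\varphi,h)$ is the lift at time $h\tau$ of a geodesic issued from the origin. After rescaling by $h$, the maps $\Lambda$ and $\tilde\Lambda$ are smooth up to $h=0$, where they equal \eqref{eq:Heis} with $\theta=\varphi$. Their difference is flat along $\{h=0\}$.

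\smallskip
\textit{Step 2: the new structure.} Put $\rho=|z|$ and $\mu=\sigma w/\rho^2$. Along \eqref{eq:Heis}, $\mu$ equals
\begin{equation*}
\mu_0(\tau)=\frac{\tau-\sin\tau}{8\sin^2(\tau/2)},\qquad\text{with}\qquad\mu_0'(\tau)=\frac{\sin(\tau/2)-(\tau/2)\cos(\tau/2)}{4\sin^3(\tau/2)}>0.
\end{equation*}
Thus $\mu_0$ is a diffeomorphism from $[0,2\pi)$ onto $[0,\infty)$. Let $[\tau_0,\tau_1]=\mu_0^{-1}([\frac14,4])$. For both $\Lambda$ and $\tilde\Lambda$, we have at $h=0$
\begin{equation*}
\mu=\mu_0(\tau),\qquad\arg z=\varphi+\sigma(\pi-\tau)/2,\qquad\rho/h=2\sin(\tau/2).
\end{equation*}
Hence, for $\tau\in[\tau_0,\tau_1]$ and small $h\geq0$, both maps $(\tau,\varphi,h)\mapsto(\mu,\arg z,\rho)$ are diffeomorphisms onto their images. These images contain $\Omega=\{\frac12<\mu<3,\ 0<\rho<\rho_0\}$ for small $\rho_0$. By Step 1, the parts of $\Lambda$ and $\tilde\Lambda$ lying over $\Omega$ in this way are the graphs of $dS$ and $d\tilde S$, where $S$ and $\tilde S$ are the respective expressions of $h\tau$. The functions $S/\rho$ and $\tilde S/\rho$ are smooth in $(\mu,\arg z,\rho)$ up to $\rho=0$, and their difference is flat there.

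Choose a smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
\begin{equation*}
S^*=S+\chi(\mu)(\tilde S-S).
\end{equation*}
At each point of $\Omega$, we solve the equation $H(dS^*)=\frac12$ for the value of $\gamma$ in \eqref{eq:H}. Written in terms of $z/\rho$, $p$, $\rho r$ and $\rho^2\beta$, this equation is smooth up to $\rho=0$. It is a flat perturbation of the equation $H(dS)=\frac12$, which the original $\gamma$ solves. By \eqref{eq:dH}, its derivative with respect to the unknown is bounded away from zero for small $\rho$. The implicit function theorem gives a unique solution $\tilde\gamma$ near $\gamma$, and $\tilde\gamma-\gamma$ is flat at $\rho=0$.

Since $S$ and $\tilde S$ both solve the original eikonal equation, $\tilde\gamma=\gamma$ for $\mu\leq1$ and for $\mu\geq2$. Extend $\tilde\gamma-\gamma$ by zero. The derivatives of $(\mu,\arg z,\rho)$ grow at most like powers of $1/\rho$ on its support, so the extension is smooth and flat at the origin. It vanishes near the other points of the axis. Hence $(\beta,\tilde\gamma)$ is a normal form. We denote its Hamiltonian by $\tilde H$.

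\smallskip
\textit{Step 3: the new geodesics.} Consider a geodesic of $\tilde H$ issued from the origin with $\sigma r$ large. By \eqref{eq:Heis}, $\mu$ is $C^1$-close to $\mu_0$ along it for $\tau\in[0,\tau_1]$. This includes $\tau=0$, because $w/t^2$ and $|z|^2/t^2$ are smooth there and the latter equals $1$. So the geodesic crosses the layer $\{1\leq\mu\leq2\}$ once on this interval, and it does not meet the layer of the opposite half-space.

Until $\mu=1$ it is a geodesic of $H$. It thus enters the layer with covector $dS^*$, at time $t=S^*$. Since $\tilde H(dS^*)=\frac12$, the graph of $dS^*$ is invariant under the flow of $\tilde H$, and $S^*$ increases at unit rate along it. The geodesic therefore leaves the layer with covector $d\tilde S$ at time $t=\tilde S$, that is, at some point $\tilde\Lambda(\tau,\varphi,h)$ at time $h\tau$.

By \eqref{eq:Heis} again, the remaining arc of $\tilde\Lambda(\cdot,\varphi,h)$ up to $\tilde\lambda(\varphi,h)$ lies over $\{\sigma w>2|z|^2\}$, where $\tilde H=H$. The geodesic follows this arc and reaches $\tilde\lambda(\varphi,h)$ at time $\tilde W(\varphi,h)$. This is its first return, and its parameters are $(\varphi,h)$. Hence the new return function is $\tilde G$.

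The construction only involves smooth compositions, inverse and implicit functions, and divisions by powers of the scale. So ``flat'' may be replaced by ``$\omega$-small'' throughout. If $\tilde G=G$, then $S^*=S$ and $\tilde\gamma=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The return functions are smooth by Lemma \ref{lem:weights}. Their coefficients of orders $2$ and $3$ contain no nonlinear terms, so (i) follows from Lemmas \ref{lem:weights} and \ref{lem:linear}. By Lemma \ref{lem:weights} and \eqref{eq:monomials},
\begin{equation*}
a_k^\sigma=-\tfrac{k+2}4\,\gamma_{k00}+R_k^\sigma(\gamma_{200},\dots,\gamma_{k-2,0,0}),
\end{equation*}
where $R_k^\sigma$ is a universal polynomial, homogeneous of weight $k$. For $\sigma=+$, this triangular system expresses each $\gamma_{j00}$ as a polynomial of weight $j$ in $a_2^+,\dots,a_j^+$. Substituting in $R_k^--R_k^+$ defines $Q_k$ and proves (ii).

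Conversely, let $G_\pm$ be smooth germs satisfying (i) and (ii). We take $\beta=0$ and construct the Taylor series of $\gamma$ by induction on the weight. Suppose that a polynomial $\gamma$ with terms of weight less than $k$ has return functions which agree with $G_\pm$ at all orders less than $k$. Both pairs satisfy (i) and (ii), so their difference at order $k$ belongs to $E_k$. By Lemma \ref{lem:linear}, it is cancelled by adding terms of weight $k$ to $\gamma$, and this does not affect the lower orders.

Borel's lemma gives a smooth $\gamma$ with the resulting series. After subtraction of the flat function $\gamma(0,w)+x\,\partial_x\gamma(0,w)+y\,\partial_y\gamma(0,w)$, it is a normal form. Its return functions differ from $G_\pm$ by flat germs, and Proposition \ref{prop:flat} concludes the proof.
\end{proof}

We now draw consequences for the conjugate locus and for minimizing geodesics. Recall that the evolute of a smooth oval with support function $f$ is the curve $\mathrm{Ev}_f(\varphi)=e^{i\varphi}(if'(\varphi)-f''(\varphi))$. It does not change when a constant is added to $f$.

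\begin{cor}[Arbitrary pairs of limit shapes]
\label{cor:shapes}
For any $f_+,f_-\in C^\infty(\Sbb^1,\R)$, there is a smooth structure with the same Taylor series at the origin as the Heisenberg group for which the following hold.
\begin{enumerate}
\item[(i)] As $h\to0$, the rescaled sections $\Gamma_\sigma(\cdot,h)/(2\pi h\,\omega(h))$ converge in $C^\infty$ to $-i\sigma\,\mathrm{Ev}_{f_\sigma}$.
\item[(ii)] If $f_\sigma=0$, then $\Conj_\sigma$ is a segment of the axis.
\item[(iii)] For all small $h>0$, the angle $\varphi$ is a bijection between the minimizers from the origin to $(0,\sigma\pi h^2)$ and the points where $f_\sigma$ attains its minimum.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:flat} to the Heisenberg group with $\tilde G_\sigma=\omega(h)f_\sigma(\varphi)$. Its last assertion gives (ii).

The rescaled Hamiltonian is an $\omega$-small perturbation of the Heisenberg one. The same is then true of $L$, so $N$ and $u_c$ are $\omega$-small. Modulo products of two $\omega$-small functions, \eqref{eq:N} and \eqref{eq:uc} give $N(u_c,\varphi,h)=-2\pi\omega f_\sigma'$ and $u_c=2\pi\omega f_\sigma''$. Such products are $o(\omega)$ with all their derivatives, which proves (i).

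A minimizer from the origin to $(0,\sigma\pi h^2)$ has length $O(h)$. Geodesics with bounded $r$ do not come back to the axis in a short time, so its momentum $|r|$ is large. It ends no later than its first conjugate time, and on this range \eqref{eq:Heis} shows that $z$ vanishes only at $\tau=0$ or near $\tau=2\pi$. Hence it ends at its first return, and $\partial_\varphi W_\sigma=0$ by \eqref{eq:gen}. Conversely, each critical point of $W_\sigma(\cdot,h)=2\pi h(1+\omega f_\sigma)$ gives a geodesic of length $W_\sigma$ ending at $(0,\sigma\pi h^2)$. This proves (iii).
\end{proof}

For instance, if $f_+=0$ and $f_-=\cos n\varphi$ with $n\geq2$, the upper semi-caustic is a segment and the lower sections have $2n$ cusps. Also, every nonempty closed subset of $\Sbb^1$ is the set of minima of a smooth function. So the points of the axis close to the origin can all be reached by a circle of minimizers on one side, and by a Cantor set of minimizers on the other.

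\section{Cusps of the full conjugate locus in generic families}

In this section, we prove Theorem \ref{thm:cusps}. Let $J$ be the real vector space of the Taylor coefficients of normal forms up to a fixed, sufficiently large weight. The map sending the jet of a frame to its element of $J$ is a submersion. Indeed, by the uniqueness in Theorem \ref{thm:nf}, varying $(\beta,\gamma)$ in fixed coordinates provides a smooth right inverse through any given jet.

Let $\ord C_\sigma\in\{2,3,\dots,\infty\}$ be the least $k$ such that $C_{\sigma,k}\neq0$. If it is finite and equal to $k$, then $h^{-k}C_\sigma\to C_{\sigma,k}$ in $C^\infty$. This has two consequences for small $h$.
\begin{enumerate}
\item[(Z1)] If $C_{\sigma,k}$ has degree $\nu$, then $C_\sigma(\cdot,h)$ has at most $2\nu$ zeros, by Rolle's theorem.
\item[(Z2)] If the zeros of $C_{\sigma,k}$ are simple, then $C_\sigma(\cdot,h)$ has as many zeros, all simple. Their number is congruent to $2k$ mod $4$, since $C_{\sigma,k}(\varphi+\pi)=(-1)^kC_{\sigma,k}(\varphi)$.
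\end{enumerate}

\begin{lem}[Strata defined by the orders]
\label{lem:strata}
Let $c^\sigma_{l,\nu}$ be the coefficient of $e^{i\nu\varphi}$ in $C_{\sigma,l}$, where $\nu\equiv l$ mod $2$. The real and imaginary parts of the functions
\begin{equation*}
c^+_{l,\nu}\quad(2\leq\nu\leq l),\qquad c^-_{l,\nu}\quad(2\leq\nu\leq l-2)
\end{equation*}
are part of a global polynomial coordinate system on $J$. For $k\geq j\geq2$, the set
\begin{equation*}
\Sigma(k,j)=\{\ord C_+\geq k,\ \ord C_-\geq j\}
\end{equation*}
is a coordinate subspace of codimension $D(k)+D(j-2)$. On it, $\gamma_{l00}=c^-_{l,l}=0$ for $l<k$, and $c^-_{k,k}=c^+_{k,k}$.
\end{lem}

\begin{proof}
The operator $\partial_\varphi+\partial^3_\varphi$ is invertible on the frequencies $|\nu|\geq2$. By Lemma \ref{lem:linear}, the listed functions of index $l$ thus have independent linear parts in the coefficients of weight $l$. Their other terms involve only lower weights. Completing them by linear forms gives a triangular polynomial coordinate system.

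By Lemma \ref{lem:weights}, $c^\sigma_{l,l}$ is a nonzero multiple of $\gamma_{l00}$, the same for both signs, plus a polynomial without constant term in the preceding $\gamma_{a00}$. So the vanishing of $c^+_{l,l}$ for all $l<k$ implies the last assertion. By Lemma \ref{lem:section}, $\ord C_\sigma\geq k$ if and only if $c^\sigma_{l,\nu}=0$ for all $l<k$ and $\nu\geq2$. Hence $\Sigma(k,j)$ is defined by the vanishing of
\begin{equation*}
\sum_{l=2}^{k-1}2\lfloor l/2\rfloor+\sum_{l=2}^{j-1}2\big(\lfloor l/2\rfloor-1\big)=D(k)+D(j-2)
\end{equation*}
real coordinates.
\end{proof}

To reach a stratum of codimension $\kappa$ with only $\kappa-3$ parameters, the three directions of $M$ must be independent modulo its tangent space. The next lemma provides this. Given a normal form, let $\gamma_{l00}(q)$ be the coefficient of the normal form centred at a nearby point $q$. We compute it with the orthonormal frame whose two momenta are the real and imaginary parts of the expression inside the modulus in \eqref{eq:H}.

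\begin{lem}[Moving the base point]
\label{lem:move}
The derivatives at $q=0$ of $\gamma_{l00}(q)$ with respect to $x$, $y$ and $w$ are polynomials in the Taylor coefficients, homogeneous of weights $l+1$, $l+1$ and $l+2$. Suppose moreover that $k\geq3$, that $\beta=0$, and that $\gamma$ has no terms of weight less than $k$. Let $A:\C\to\C$ be the $\R$-linear differential of $\gamma_{k-1,0,0}(q)$ at $0$ in the directions $x,y$.
\begin{enumerate}
\item[(i)] If $\gamma$ is a homogeneous polynomial of degree $k$ in $(z,\bar z)$ and $k|\gamma_{k00}|\neq|\gamma_{k-1,1,0}|$, then $A$ is invertible.
\item[(ii)] If $k\geq4$, $A$ is invertible and $\gamma_{k-2,0,1}\neq0$, then the map $\Theta(q)=(\gamma_{k-1,0,0}(q),\gamma_{k-2,0,0}(q))$ has rank $3$ at $0$.
\end{enumerate}
\end{lem}

\begin{proof}
By Theorem \ref{thm:nf}, the derivatives are smooth functions of finitely many Taylor coefficients. They are homogeneous of the stated weights under dilations, hence polynomial.

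In case (i), the metric is the Euclidean metric of the $z$-plane. The distribution is the kernel of $dw+\frac12(1+\gamma)(x\,dy-y\,dx)$, whose differential is $B\,dx\wedge dy$ with $B=1+\gamma+\frac12\rho\,\partial_\rho\gamma=1+\frac{k+2}2\gamma$. Translate the origin of the plane to $z_0$. By adding a function of $z$ to $w$, we restore the same expression, with $\gamma$ replaced by the polynomial $\gamma^{z_0}$ which solves
\begin{equation*}
1+\gamma^{z_0}+\tfrac12\rho\,\partial_\rho\gamma^{z_0}=B(z_0+z).
\end{equation*}
Since $k\geq3$, the constant and linear terms of $\gamma^{z_0}$ are $O(|z_0|^2)$, and deleting them leaves a normal form. By the smoothness in Theorem \ref{thm:nf}, the coefficients of the normal form at $z_0$ agree with those of $\gamma^{z_0}$ up to $O(|z_0|^2)$. Comparing the terms of degree $k-1$ gives
\begin{equation*}
Az_0=\tfrac{k+2}{k+1}\big(k\gamma_{k00}\,z_0+\gamma_{k-1,1,0}\,\bar z_0\big),
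\end{equation*}
which proves (i).

In case (ii), the derivatives of $\gamma_{k-2,0,0}(q)$ in $x$ and $y$ have weight $k-1$, so they vanish. Translations in $w$ preserve the normal form, so its derivative in $w$ is $\gamma_{k-2,0,1}$. Hence the differential of $\Theta$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cusps}]
\textit{Assertion (i).} Consider a point of type $(2m,2n)$. After a reflection, we may assume that $\Conj_+$ has $2m$ cusps. By (Z1), $\ord C_+\geq m$. If $j=\ord C_-$ is less than $m$, then $c^-_{j,j}=0$ by Lemma \ref{lem:strata}. So $C_{-,j}$ has degree at most $j-2$, and $j\geq n+2$ by (Z1). In all cases the normal form belongs to $\Sigma(m,\min\{m,n+2\})$, whose codimension is $D(m)+D(\min\{n,m-2\})$.

Suppose that $n=m-1$, and put $k=\max\{m,4\}$. We claim that the normal form belongs to $\Sigma(k,k)$. For $m\geq4$ this has just been shown. For $m=3$, the coefficients $C_{+,3}$ and $C_{-,3}$ are equal and have only the frequencies $\pm3$. They must vanish, since the type would otherwise be $(6,6)$.

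As $2m\not\equiv2n$ mod $4$, (Z2) shows that one of $C_{\pm,k}$ vanishes identically or has a multiple zero. Hence the product of the discriminants of $e^{ik\varphi}C_{\pm,k}$, regarded as polynomials of formal degree $2k$ in $e^{i\varphi}$, is zero. This is a nontrivial polynomial equation on $\Sigma(k,k)$, as the choice $C_{\pm,k}=\cos k\varphi$ shows. Its zero set has codimension at least $D(k)+D(k-2)+1=\kappa(m,n)$ in $J$.

Thus the normal forms of type $(2m,2n)$ lie in a real algebraic subset of $J$ of codimension at least $\kappa(m,n)$. This set is invariant under rotations, and we add to it its reflected image. Its preimage in the jet bundle is closed and is a finite union of submanifolds of codimension at least $\kappa(m,n)$. If $d+3<\kappa(m,n)$, Thom's transversality theorem \cite{Hi} shows that the families avoiding it form an open and dense set.

\smallskip
\textit{Assertion (ii).} Write $\kappa=\kappa(m,n)$. We shall construct a submanifold $Z\subset J$ of codimension $\kappa$, all of whose elements have type $(2m,2n)$. We shall also find a polynomial normal form in $Z$ for which the motion of the base point spans a subspace of dimension $\min\{3,\kappa\}$ of the normal space to $Z$.

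This is sufficient. By adding to $(\beta,\gamma)$ multiples of $\max\{0,\kappa-3\}\leq d$ suitable polynomials, we obtain a local family whose map to $J$ meets $Z$ transversally. Darboux's theorem with parameters transports this family to a fixed contact distribution on $M$, and a partition of unity extends the metrics. Every nearby family then also meets $Z$.

\smallskip
\textit{First case: $n\neq m-1$.} Put $k=m$ and $j=\min\{m,n+2\}$. By Lemmas \ref{lem:section} and \ref{lem:strata}, there is an element of $\Sigma(k,j)$ with $C_{+,m}=\cos m\varphi$ and
\begin{equation*}
C_{-,j}=
\begin{cases}
\cos m\varphi&\text{if }n=m,\\
\cos m\varphi+K\cos n\varphi,\ \text{with $K$ large,}&\text{if }n=m-2,\\
\cos n\varphi&\text{if }n<m-2.
\end{cases}
\end{equation*}
Let $Z$ be a small neighbourhood of it in $\Sigma(k,j)$. By (Z2), all the elements of $Z$ have type $(2m,2n)$.

For $k=2$ there is no rank condition. For $k=3$, it holds at $\beta=0$, $\gamma=\Re z^3$, by Lemma \ref{lem:move}(i), because $\gamma_{200}$ vanishes on $\Sigma(3,3)$. For $k\geq4$, both components of $\Theta$ vanish on $\Sigma(k,j)$, so it suffices that $\Theta$ have rank $3$. By Lemma \ref{lem:move} and continuity, this is the case at the element $\beta=0$, $\gamma=\Re(z^k+s\,z^{k-2}w)$ of $\Sigma(k,j)$, for small $s\neq0$. In both situations, the condition is the nonvanishing of a polynomial on the affine space $\Sigma(k,j)$. It therefore holds on a dense subset, and in particular somewhere in $Z$.

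\smallskip
\textit{Second case: $n=m-1$.} Put $k=\max\{m,4\}$. We arrange for $2k-2$ cusps on $\Conj_+$. On $\Conj_-$, we arrange for $2k$ cusps if $m\geq4$, and for four if $m=3$. Consider
\begin{equation*}
P_\alpha(\varphi)=\cos(k\varphi+\alpha)-\cos\alpha\,\cos\big((k-2)\varphi\big)+\tfrac k{k-2}\sin\alpha\,\sin\big((k-2)\varphi\big).
\end{equation*}
We have $P_\alpha(0)=P_\alpha'(0)=0$ and $P_0=-2\sin((k-1)\varphi)\sin\varphi$. For small $\alpha$, the polynomial $P_\alpha$ thus has double zeros at $0$ and $\pi$, and $2k-4$ other zeros, all simple.

Take $\beta=0$. By \eqref{eq:Clin} and \eqref{eq:monomials}, there is a unique real-valued combination $\gamma^0$ of $z^k$, $z^{k-1}\bar z$ and their conjugates for which $C_{\pm,k}=P_\alpha$. The modulus $|\gamma^0_{k00}|$ does not depend on $\alpha$, whereas $|\gamma^0_{k-1,1,0}|^2$ is proportional to $\cos^2\alpha+k^2(k-2)^{-2}\sin^2\alpha$. We can therefore fix a small $\alpha$ for which Lemma \ref{lem:move}(i) applies to $\gamma^0$. Now set
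\begin{equation*}
\gamma=\gamma^0+\Re\big(s\,(z^{k-2}w+c\,z^{k-1}\bar z)\big)+\Im z^{k+1},\qquad s\in\C,
\end{equation*}
where the constant $c$ is chosen so that $C_{+,k}=P_\alpha$ for all $s$. By \eqref{eq:monomials}, $c^-_{k,k-2}$ is a nonconstant complex affine function of $s$. Hence, for $s$ in a nonempty open set, $C_{-,k}$ is close to $\cos(k\varphi+\alpha)$ if $m\geq4$, or to $\cos(4\varphi+\alpha)+K\cos2\varphi$ with $K$ large if $m=3$. It then has the required number of zeros, all simple.

The determinant of $A$ is a polynomial in $(s,\bar s)$ which is unaffected by the term of weight $k+1$, and it does not vanish at $s=0$. We choose $s\neq0$ in the above open set with $A$ invertible. Then $\Theta$ has rank $3$, by Lemma \ref{lem:move}(ii).

Let $Z$ consist of the nearby elements of $\Sigma(k,k)$ for which $C_{+,k}$ has a double zero $\varphi_0$ near $0$. It is the zero set of the critical value of $C_{+,k}$ near $0$. The differential of this function is the evaluation at the critical point, which is nonzero. So $Z$ is a hypersurface of $\Sigma(k,k)$, and has codimension $\kappa$ in $J$.

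It remains to count the upper cusps. For the chosen $\gamma$, the coefficient $C_{+,k+1}$ is a nonzero multiple of $\cos((k+1)\varphi)$, so $C_{+,k+1}(\varphi_0)\neq0$ throughout $Z$. Near $\varphi_0$, the function $h^{-k}C_+(\cdot,h)$ has a single critical point. Its critical value is $h\,C_{+,k+1}(\varphi_0)+O(h^2)$, and its second derivative there is $C_{+,k}''(\varphi_0)+O(h)$. Passing to $\varphi_0+\pi$ multiplies these two leading terms by $(-1)^{k+1}$ and $(-1)^k$ respectively. Hence exactly one of the two double zeros splits into two simple zeros, while the other disappears. The small sections of $\Conj_+$ have $2k-2$ ordinary cusps, as required.

\smallskip
\textit{Assertion (iii).} The inequality $D(k)\leq d+3$ is equivalent to $(k-1)^2\leq2d+7$. Its largest solution is $k=1+\lfloor\sqrt{2d+7}\rfloor\geq3$. As in (i), the families in an open and dense set avoid $\Sigma(k+1,2)$ and its reflected image, which have codimension $D(k+1)>d+3$. For these families $\ord C_\pm\leq k$ at every point, and (Z1) gives the bound $2k$. It is attained by (ii), since $\kappa(3,3)=D(3)$ and $\kappa(k,2)=D(k)$ for $k\geq4$.
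\end{proof}

\end{document}
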